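# Structure Learning via Approximate Cross-Validation: A Sharp Dimension Threshold and Consistency Beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graphical model can be learned by tuning the graphical lasso with approximate cross-validation (ACV) and then testing the selected edges. Lyu, Kolar and Aragam proved this procedure consistent for $p\asymp n^\tau$ variables and partial correlations of order at least $n^{-\gamma}$, provided $\tau<\min\{2/5,\,1/2-\gamma\}$. We find its exact dimension threshold. For bounded-degree graphs with any $\gamma<1/2$, and for all graphs with $\gamma<1/6$, consistency is guaranteed if and only if $\tau\le1/2$. Above the threshold, the procedure fails on a Gaussian model with two edges. We then show that capping the degree of the candidate graphs restores consistency for $\log p=o(n^{1/5})$, without sample splitting. The capped graphical lasso needs a structural condition, such as diagonal dominance. A nodewise version needs only sparsity and signal strength.

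## 1 Introduction

Learning a graphical model means choosing one edge set among many. Penalized estimators reduce this to choosing a penalty, and cross-validation (CV) makes that choice without an analytic formula. However, CV is expensive, and it tends to keep false edges [10].

Lyu, Kolar and Aragam [9] address both problems with a two-stage procedure. They screen edges with an ACV-tuned graphical lasso and remove false edges by partial correlation tests. Their main result, Theorem 5.1, gives exact recovery when $p\le C_1n^\tau$ and all nonzero partial correlations have size at least $C_3n^{-\gamma}$.

That theorem is subject to a sample-size convention stated in their appendix. The convention implies $p^2\log(np)=O(n^{4/5})$, and their sufficient condition for screening is $p^2\log(np)=o(n^{1-2\gamma})$. Sparsity relaxes neither requirement, so the permitted exponent $\tau$ shrinks to zero as $\gamma\to1/2$.

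We determine how far the procedure works and how to extend it. Our contributions are as follows.

1. **A negative result: Two barriers.** For every $\tau>1/2$, the procedure fails with probability tending to one on a two-edge model. A second construction shows that its signal requirement must grow with the degree.
2. **A positive result: Consistency up to the threshold.** The unchanged procedure is consistent for $p=O(\sqrt n)$, with the degree replacing the dimension in the signal requirement.
3. **An extension: More variables than samples.** Restricting ACV to fits of degree at most $\sqrt n/\log(np)$ allows $\log p=o(n^{1/5})$, with the same tests.

The table gives the resulting ranges under the assumptions of [9], for degree $O(n^\delta)$. Those assumptions always allow $\delta=\min\{\tau,2\gamma\}$, and we take $\delta$ no larger than this.

| Screen | Dimension | Signal |
|---|---|---|
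| Original, as analyzed in [9] | $\tau<2/5$ | $\gamma+\tau<1/2$ |
| Original, this paper | $\tau\le1/2$ (sharp) | $\gamma+\delta<1/2$ |
| Capped, diagonally dominant precision matrix | any $\tau$ | $\gamma<1/2$ |
| Capped nodewise | any $\tau$ | $\gamma+\delta/2<1/2$ |

### 1.1 Problem set-up

Let $X\in\mathbb R^p$ be centered, with covariance $\Sigma\succ0$ and precision matrix $\Theta=\Sigma^{-1}$. The target $G=([p],E)$ is the off-diagonal support of $\Theta$. The rows $X^{(1)},\dots,X^{(n)}$ of the data matrix $\mathbf X$ are independent copies of $X$, whose law may change with $n$. Write $S_k=X^{(k)}X^{(k)\top}$ and $S=n^{-1}\sum_kS_k$.

Let $\rho_{ij}=-\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$, and let $d$ be one plus the maximum degree. Define
$$\rho=\min_{(i,j)\in E}|\rho_{ij}|,\qquad L=\max_i\sum_{j=1}^p|\rho_{ij}|,\qquad q=\log(np),\qquad r=\sqrt{q/n},$$
with $\rho=1$ if $E$ is empty. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms and $\|\cdot\|$ is the operator norm.

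In [9], the standardized coordinates are uniformly sub-Gaussian, $X$ has the local Markov property for its graph, and the following conditions hold. We count the first two requirements as part of (A1)–(A4).

- **(A1)** $p\le C_1n^\tau$.
- **(A2)** The condition number of $\Sigma$ is at most a constant $\kappa$.
- **(A3)** $|\rho_{ij}|\ge C_3n^{-\gamma}$ on every edge, where $0\le\gamma<1/2$.
- **(A4)** Each $X_i$ is a linear function of its neighbors plus a centered error independent of them.

We work under weaker conditions. For a pair $i\ne j$, let $e_i^0,e_j^0$ be the population residuals from regressing $X_i,X_j$ linearly on the other $p-2$ coordinates.

- **(B1)** *Tails and conditioning.* (A2) holds, and $u^\top X/\sqrt{u^\top\Sigma u}$ is sub-Gaussian uniformly in $u\ne0$.
- **(B2)** *Nondegeneracy.* $\operatorname{Var}(e_i^0e_j^0)\ge c_0\operatorname{Var}(e_i^0)\operatorname{Var}(e_j^0)$ for all pairs and some constant $c_0>0$.
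- **(B3)** *Dimension.* $\log p=o(n^{1/5})$.

**Lemma 1.1.** *Conditions (A1)–(A4) imply (B1)–(B3), with the same graph. They also force the non-isolated coordinates to be jointly Gaussian. Under (A2),*
$$L^2\le\kappa d,\qquad L\le\kappa/\rho,\qquad d\le L/\rho.\tag{1}$$

### 1.2 Cross-validation and two-stage selection

The closest earlier result is [9]. We use its procedure, its observation that the ACV score dominates the training loss, and its projection argument for the tests.

Restricting CV to small models before testing is an idea of Wasserman and Roeder [18]. Their lasso guarantee uses three independent subsamples, fixed sparsity and signal strength, and models of size $O(\log n)$. Testing after adjusting for a union of selected sets is the double-selection method of Belloni, Chernozhukov and Hansen [1], which uses an analytic penalty. Chernozhukov et al. [3, Remark 3.1.1] advise against refitting at a cross-validated lasso penalty.

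Estimation rates under CV are known for the lasso [4] and for a columnwise precision estimator [8]. Adaptive validation [7] tunes the graphical lasso using a constant from an entrywise error bound. Analytically tuned methods such as [14] already recover sparse graphs when $p\gg n$. Our results concern what is possible when ACV chooses the penalty.

Section 2 defines the procedures and Section 3 gives the two barriers. Sections 4 and 5 establish pre-screening and consistency. All proofs are in the appendices.

## 2 Approximate cross-validation and post-correction

Let $Q(\Omega)=-\log\det\Omega+\operatorname{Tr}(S\Omega)$. The graphical lasso fit is
$$\widehat\Theta=\widehat\Theta^\lambda=\arg\min_{\Omega\succ0}\ Q(\Omega)+\lambda\|\Omega\|_1.$$
Let $\widehat{\mathcal S}$ be its support, and let $\mathcal P$ set entries outside $\widehat{\mathcal S}$ to zero. In matrix notation, the leave-one-out score of [9] is
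$$\operatorname{ACV}(\lambda)=\frac1n\sum_{k=1}^n\Big[-\log\det(\widehat\Theta+N_k)+\operatorname{Tr}\big(S_k(\widehat\Theta+N_k)\big)\Big],$$
where
$$M_k=\mathcal P(S_k-S),\qquad N_k=\frac{\mathcal P(\widehat\Theta M_k\widehat\Theta)}{n-1}.$$
The score is $+\infty$ if some $\widehat\Theta+N_k$ is not positive definite.

Put $D=\lfloor\sqrt n/q\rfloor$. We study three screens.

- **The original screen** $\widehat G_{\rm ACV}$ is the graph of the fit that minimizes ACV over all $\lambda>0$.
- **The capped screen** $\widehat G_{\rm cap}$ minimizes the same score over fits of maximum degree at most $D$. It equals the original screen when $p\le D+1$, which covers the regime of [9].
- **The capped nodewise screen** $\widehat G_{\rm node}$ uses neighborhood regression [12]. For each $i$, fix a measurable minimizer $\widehat\beta^\lambda$ of $\|\mathbf X_i-\mathbf X_{-i}b\|_2^2/(2n)+\lambda\|b\|_1$, and let $\Pi$ project onto its active columns. Among fits with at most $D$ active columns, minimize the lasso ACV score [13]
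$$\operatorname{ACV}_i(\lambda)=\frac1n\sum_k\frac{(\mathbf X_i-\mathbf X_{-i}\widehat\beta^\lambda)_k^2}{(1-\Pi_{kk})^2}.$$
This score is $+\infty$ if some $\Pi_{kk}=1$. Two nodes are joined if each selects the other.

A minimizer means any measurable penalty whose score is within $n^{-2}$ of the infimum, or within a factor $1+n^{-2}$ for $\operatorname{ACV}_i$. If none exists, we use an empty fit. This includes the convention of [9].

**Algorithm 1 (post-correction, from [9]).** The inputs are a graph $\widehat G$ and a level $\alpha$. For each edge $(i,j)$ of $\widehat G$:

1. Let $U$ be the union of the neighborhoods of $i$ and $j$ in $\widehat G$, excluding $i$ and $j$.
2. Compute the least-squares residuals $e_i,e_j$ of $\mathbf X_i,\mathbf X_j$ on $\mathbf X_U$. Since $X$ is centered, we use no intercept.
3. Let $\widehat c_{ij}$ and $\widehat\sigma_{ij}^2$ be the empirical mean and variance of the products $e_i^{(k)}e_j^{(k)}$. Set $\widehat T_{ij}=\sqrt n\,\widehat c_{ij}/\widehat\sigma_{ij}$, or zero if $\widehat\sigma_{ij}=0$.
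4. Keep the edge if $|\widehat T_{ij}|\ge t_\alpha:=\Phi^{-1}(1-\alpha/(2p^2))$.

The retained edges form the output $\check G$.

## 3 Inconsistency of corrected ACV

The first example is a path on three nodes together with isolated nodes. Let
$$\Gamma=\begin{pmatrix}2&1&1\\1&1&1\\1&1&2\end{pmatrix},\qquad\Gamma^{-1}=\begin{pmatrix}1&-1&0\\-1&3&-1\\0&-1&1\end{pmatrix}.$$

**Theorem 3.1 (Dimension barrier).** *For every $\tau\in(1/2,3/5]$ there is a constant $v\ge4$ with the following property. Let $p=\lfloor n^\tau\rfloor$ and $X\sim\mathcal N(0,\operatorname{diag}(v\Gamma,I_{p-3}))$. Run Algorithm 1 on $\widehat G_{\rm ACV}$ with $\alpha=n^{-\varepsilon}$, for any fixed $\varepsilon>0$. With probability tending to one, $\check G$ contains the false edge $(1,3)$.*

This model satisfies (A1) for every larger exponent, and (A2)–(A4) for every $\gamma$. Hence the sample-size convention of [9] cannot simply be dropped.

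The failure comes from selection bias. The isolated nodes determine the penalty, which is too small for the three high-variance nodes. Those nodes acquire far more than $\sqrt n$ spurious neighbors, and regressing on them biases the test.

The second barrier affects the screen itself.

**Theorem 3.2 (Signal barrier).** *For every $\gamma\in(1/3,1/2)$ there are Gaussian models satisfying (A2)–(A4), with $d\asymp L^2\asymp n^{1/2-\gamma}$ and $p\asymp n^{1-2\gamma}\log^5n$, such that $\Pr(G\subseteq\widehat G_{\rm ACV})\to0$.*

Here $\gamma+\delta=1/2$, and the cap is inactive. So neither graphical lasso screen can in general reach this boundary.

## 4 Pre-screening: An entrywise argument

The screening proof in [9] compares the cost of losing one edge with the total risk of the fit, which it bounds on the scale $p^2/n$. We instead show that the selected penalty is $O(r)$ and then bound each entry of the fit. This needs no lower bound on the penalty, and it does not need ACV to approximate exact CV.

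For the capped graphical lasso, the solution path must contain suitable fits. Call a fit *stable* if $\Theta/2\preceq\widehat\Theta\preceq2\Theta$.

- **(S)** For every sufficiently large constant $a$, the fit at $\lambda=a\,\sigma_{\min}(\Sigma)\,r$ is stable and has maximum degree at most $D$, with probability tending to one.

**Proposition 4.1.** *Assume (B1)–(B3) and $L^2r=o(\rho)$. Each of the following implies (S).*

1. *Every connected component of $G$ has at most $D$ nodes.*
2. *$d=o(D)$, and the fits in (S) have no false edges with probability tending to one.*
3. *$d=o(D)$, and $\sum_{j\ne i}|\Theta_{ij}|\le(1-\eta)\Theta_{ii}$ for all $i$ and some constant $\eta>0$.*

**Theorem 4.2 (Pre-screening).** *Under (B1)–(B3), $\Pr(G\subseteq\widehat G)\to1$ in each of these cases:*

- *(a) $\widehat G=\widehat G_{\rm ACV}$, $p=O(\sqrt n)$, and $L^2r(1+pr)=o(\rho)$;*
- *(b) $\widehat G=\widehat G_{\rm cap}$, (S) holds, and $L^2r=o(\rho)$;*
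- *(c) $\widehat G=\widehat G_{\rm node}$, $d=o(D)$, and $Lr=o(\rho)$.*

## 5 Consistency of the corrected graph

In all three cases the conditioning sets are small enough that selection shifts each test statistic by only $O(1)$. This leads to our main result.

**Theorem 5.1 (Consistency).** *Assume (B1)–(B3) and $\log(1/\alpha)\asymp\log(np)$. In each case of Theorem 4.2, the output of Algorithm 1 satisfies*
$$\Pr(\check G=G)\to1.$$

For example, one may take $\alpha=1/(np)$. For bounded degree, the signal condition in (b) and (c) reduces to $n\rho^2/\log(np)\to\infty$.

**Corollary 5.2.** *Assume (A1)–(A4), and let $\alpha=n^{-\varepsilon}$ with $\varepsilon>0$ fixed. Then $d=O(n^{\min\{\tau,2\gamma\}})$. Let $\delta\le\min\{\tau,2\gamma\}$ be any exponent with $d=O(n^\delta)$.*

1. *The original procedure is consistent if $\tau\le1/2$ and $\gamma+\delta<1/2$.*
2. *The capped procedure is consistent for every $\tau$ and every $\gamma<1/2$ if $\Theta$ is diagonally dominant as in Proposition 4.1.*
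3. *The capped nodewise procedure is consistent for every $\tau$ if $2\gamma+\delta<1$. This always holds when $\gamma<1/4$.*

*For bounded-degree graphs, and for arbitrary graphs when $\gamma<1/6$, the original procedure is consistent on all model sequences satisfying (A1)–(A4) if and only if $\tau\le1/2$.*

Since $L^2\le\kappa p$, Theorem 5.1 also covers the condition $p^2\log(np)=o(n^{1-2\gamma})$ of [9], including its logarithmic factor.

## 6 Conclusion and limitations

ACV followed by partial correlation testing has dimension threshold $\tau=1/2$. Above it, a few overfitted neighborhoods can invalidate the tests. A degree cap that depends only on $n$ and $p$ removes this source of error.

Some questions remain open. The signal condition for the original procedure is shown to be sharp only in the range of Theorem 3.2. The example in Theorem 3.1 uses unequal variances, so the threshold for standardized data may be larger. Our results are asymptotic and concern leave-one-out scores, not their $K$-fold versions.

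## A Analysis of the ACV score

All procedures are equivariant under a common rescaling of the data. We therefore take $\sigma_{\min}(\Sigma)=1$, so that $I\preceq\Sigma\preceq\kappa I$. Each column of $\Theta$ then satisfies $\|\Theta_i\|_1\le L$, and $|\Theta_{ij}|\ge\rho/\kappa$ on edges.

Let $\mathcal S$ be the support of $\Theta$, including the diagonal, and let $m=|\mathcal S|\le pd$. Constants $c,C>0$ do not depend on $n$, which is always taken sufficiently large.

### A.1 Concentration

Let $\epsilon_i=(\Theta X)_i/\Theta_{ii}$ and $Y_{ij}=e_i^0e_j^0$. Let $\sigma_{ij}^2=\operatorname{Var}Y_{ij}$, which lies in $[c_0,C]$. Write $\bar Y_{ij}$ and $\bar\sigma_{ij}^2$ for the empirical mean and variance of $Y_{ij}$. In matrix expressions, a residual denotes its vector of $n$ sampled values.

With probability tending to one, the following hold simultaneously for all indices.

- **(E1)** $\|S-\Sigma\|_\infty$, $\|\mathbf X_{-i}^\top\epsilon_i/n\|_\infty$ and $|\bar Y_{ij}-\mathbb EY_{ij}|$ are at most $C_0r$.
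- **(E2)** $\|(S-\Sigma)_{UU}\|\le Cn^{-1/4}$ whenever $|U|\le2D+2$. If $p\le n$, then also $\|S-\Sigma\|\le C\sqrt{(p+q)/n}$.
- **(E3)** All sampled values of $X_i^2$ and $(e_i^0)^2$ are at most $Cq$. The empirical variances of $X_iX_j$ and $Y_{ij}$ are within $o(1)$ of their population values.

Bernstein's inequality and a union bound give (E1).

For a fixed $U$, the covariance bound [17, Theorem 4.6.1] gives $\|(S-\Sigma)_{UU}\|\le C\sqrt{(|U|+x)/n}$ with probability at least $1-2e^{-x}$, when $|U|+x=O(n)$. Taking $x=(2D+3)q$ and a union bound gives the first part of (E2). Taking $x=q$ gives the second.

Sub-Gaussian tails give the bounds on maxima in (E3). For the variances, truncate squared products at $Cq^2$ and apply Hoeffding's inequality. The uniform error is $O(q^2r)$, which is $o(1)$ by (B3).

We work on this event throughout.

### A.2 Evaluation of the score

Put $\Delta=\widehat\Theta-\Theta$ and $W=\widehat\Theta^{-1}-\Sigma$. The optimality conditions and the inverse identity give
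$$W=S-\Sigma+\lambda Z,\qquad Z\in\partial\|\widehat\Theta\|_1,\qquad\|W\|_\infty\le\lambda+C_0r,\tag{2}$$
$$\Delta=-\Theta W\widehat\Theta=-\Theta W\Theta+\Theta W\widehat\Theta W\Theta.\tag{3}$$

The excess training loss is
$$R(\lambda):=Q(\widehat\Theta^\lambda)-Q(\Theta)=\langle S-\Sigma,\Delta\rangle+\mathcal D(\Delta),$$
where $\mathcal D(H)=\langle\Sigma,H\rangle-\log\det(I+\Sigma H)$. Comparing the optimality inequalities at two penalties shows that $R$ is nondecreasing. Taylor's theorem gives $\mathcal D(H)\ge\|H\|_F^2/8$ whenever $0\prec\Theta+H\preceq2I$.

**Lemma A.1.** *For every $\lambda>0$,*
$$\operatorname{ACV}(\lambda)\ge Q(\widehat\Theta)+J(\lambda),\qquad J(\lambda):=\frac1{n(n-1)}\sum_k\operatorname{Tr}(M_k\widehat\Theta M_k\widehat\Theta)\ge0.$$
*Suppose the fit is stable, and either its degree is at most $D$ or $p\le n^{3/5}$. Then $\operatorname{ACV}(\lambda)\le Q(\widehat\Theta)+C|\widehat{\mathcal S}|/n$.*

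*Proof.* We have $\sum_kN_k=0$, so
$$\frac1n\sum_k\langle S_k,N_k\rangle=\frac1n\sum_k\langle S_k-S,N_k\rangle=J(\lambda).$$
Convexity of $-\log\det$ gives the lower bound.

For the upper bound, (E3) gives $\|M_k\|_\infty\le Cq$. If $p\le n^{3/5}$, then $\|N_k\|_F\le Cpq/n=o(1)$. If the degree is at most $D$, bounding row sums gives $\|M_k\|\le CDq$ and $\|\mathcal PH\|\le\sqrt{D+1}\,\|H\|$ for symmetric $H$. Then $\|N_k\|\le CD^{3/2}q/n=o(1)$.

In either case every fold is positive definite. Taylor's theorem and $\sum_kN_k=0$ yield
$$\operatorname{ACV}(\lambda)-Q(\widehat\Theta)\le J(\lambda)+\frac Cn\sum_k\|N_k\|_F^2\le\frac C{n^2}\sum_k\|M_k\|_F^2.$$
By (E3), $n^{-1}\sum_k\|M_k\|_F^2\le C|\widehat{\mathcal S}|$. ∎

The next lemma follows the argument of Rothman et al. [15]. We record its absolute constants for use in Theorem 3.1.

**Lemma A.2.** *Suppose $\lambda\ge2\nu$, where*
$$|\langle S-\Sigma,H\rangle|\le\nu\big(\|H\|_1+\sqrt m\,\|H\|_F\big)\quad\text{for all symmetric }H.\tag{4}$$
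*If the fit is stable, then*
$$\|\Delta\|_F\le20\sqrt m\,\lambda,\qquad\tfrac18\|\Delta\|_F^2-120\,m\lambda\nu\le R(\lambda)\le20\,m\lambda^2.$$
*The fit is stable whenever $\sqrt m\,\lambda<1/(40\kappa)$.*

*Proof.* Let $H=u\Delta$, with $u\in(0,1]$ and $\Theta+H\preceq2I$. By convexity, the penalized objective at $\Theta+H$ is at most its value at $\Theta$. Also $\|\Theta\|_1-\|\Theta+H\|_1\le2\|H_{\mathcal S}\|_1-\|H\|_1$. Therefore
$$\tfrac18\|H\|_F^2+\tfrac\lambda2\|H\|_1\le\tfrac52\lambda\sqrt m\,\|H\|_F.$$
This gives $\|H\|_F\le20\sqrt m\lambda$ and $\|H\|_1\le100m\lambda$.

For a stable fit take $u=1$. The lower bound on $R$ follows from (4), and the upper bound from $R(\lambda)\le\lambda\|\Delta_{\mathcal S}\|_1$.

Finally, suppose $\sqrt m\lambda<1/(40\kappa)$. If $\|\Delta\|_F>1/(2\kappa)$, choosing $u$ with $\|H\|_F=1/(2\kappa)$ gives a contradiction. Hence $\|\Delta\|\le1/(2\kappa)$, which implies stability. ∎

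### A.3 An upper bound on the selected penalty

**Proposition A.3.** *Suppose $r=o(\rho)$. Assume either (S), or that $p=O(\sqrt n)$ and $mr^2\to0$. There are constants $a_0<a_1$ such that, with probability tending to one,*
$$\operatorname{ACV}(a_0r)\le Q(\Theta)+Cmr^2,\qquad R(a_1r)\le Cmr^2,$$
*and $\operatorname{ACV}(\lambda)>\operatorname{ACV}(a_0r)+n^{-2}$ for all $\lambda\ge a_1r$.*

*Proof.* Condition (4) holds with $\nu=C_0r$. Let $\lambda=ar$ for a sufficiently large constant $a\ge2C_0$. The fit is stable by (S) or by Lemma A.2. Hence (3) gives $\|W\|_F\le2\kappa^2\|\Delta\|_F$.

On $\widehat{\mathcal S}$, (2) gives $|W_{ij}|\ge\lambda/2$. On $\mathcal S\setminus\widehat{\mathcal S}$, we have $|\Delta_{ij}|\ge\rho/\kappa\ge\lambda$. Thus
$$|\mathcal S\cup\widehat{\mathcal S}|\,\lambda^2\le C\|\Delta\|_F^2.$$
Together with Lemma A.2, this gives
$$|\widehat{\mathcal S}|\le Cm,\qquad(ca^2-Ca)\,mr^2\le R(ar)\le20a^2mr^2,$$
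with constants independent of $a$.

Fix one such value $a_0$. Lemma A.1 gives the stated bound on $\operatorname{ACV}(a_0r)$. For $\lambda\ge a_1r$, the same lemma and monotonicity give
$$\operatorname{ACV}(\lambda)-Q(\Theta)\ge R(a_1r)\ge(ca_1^2-Ca_1)\,mr^2.$$
Taking $a_1$ large completes the proof. ∎

## B Graph recovery by the screens

**Lemma B.1.** *Suppose $\lambda=O(r)$, the fit has degree at most $k$, and $(k+d)r\to0$. Then $\max_i\|\Delta_i\|_1\le C(k+d)Lr$ and $\|\Delta\|_\infty\le CL^2r$.*

*Proof.* By (3), $\Sigma\Delta_i=-W\widehat\Theta_i$. The column $\Delta_i$ has at most $k+d$ nonzero entries, so
$$\frac{\|\Delta_i\|_1^2}{k+d}\le\Delta_i^\top\Sigma\Delta_i\le Cr\,\|\Delta_i\|_1\big(L+\|\Delta_i\|_1\big).$$
This proves the first bound and shows that $\|\widehat\Theta_i\|_1\le2L$. The second follows from $|\Delta_{ij}|\le\|\Theta_i\|_1\|W\|_\infty\|\widehat\Theta_j\|_1$. ∎

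### B.1 Proof of Theorem 4.2

**Case (a).** By (1), $mr^2\le(Lr/\rho)\,pr\to0$. By (E2), $S\succeq I/2$, so ACV is bounded below by $Q(S^{-1})$. Proposition A.3 then gives $\widehat\lambda<a_1r$ for the selected penalty $\widehat\lambda$. At this penalty,
$$Q(\widehat\Theta)-Q(S^{-1})\le R(a_1r)+Q(\Theta)-Q(S^{-1})\le o(1)+Cp\|S-\Sigma\|^2=O(1).$$
The left side is the sum of $x-\log x-1$ over the eigenvalues $x$ of $S\widehat\Theta$. Hence $\|\widehat\Theta\|=O(1)$.

Since $\|W\Theta_i\|_2\le C\sqrt p\,Lr$, the second form of (3) gives
$$\|\Delta+\Theta W\Theta\|_\infty\le CpL^2r^2,\qquad\|\Delta\|_\infty\le CL^2r(1+pr).\tag{5}$$
The last bound is $o(\rho)$, so no true edge is lost.

**Case (b).** We have $Dr\le q^{-1/2}\to0$ and $dr\le Lr/\rho\to0$. By Lemma B.1, every fit that obeys the cap and has $\lambda\le a_1r$ satisfies $\|\Delta\|_\infty=o(\rho)$. Every such fit therefore contains $G$.

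These fits have bounded diagonals, so their scores are bounded below by Lemma A.1 and Hadamard's inequality. The fit at $a_0r$ obeys the cap by (S). Proposition A.3 now shows that the capped infimum is finite and that the selected penalty is below $a_1r$.

**Case (c).** All bounds below are uniform in the node $i$. Let $R_i(\lambda)$ be its mean squared training residual. This is nondecreasing in $\lambda$, and $\operatorname{ACV}_i\ge R_i$. By (E2), $R_i\ge1/2$ for fits that obey the cap, so an approximate minimizer exists.

Suppose $i$ has $s\ge1$ neighbors, since otherwise there is nothing to screen. Put
$$\beta=-\Theta_{-i,i}/\Theta_{ii},\qquad h=\widehat\beta^\lambda-\beta,\qquad M=S_{-i,-i},\qquad\xi=\mathbf X_{-i}^\top\epsilon_i/n.$$
Then $Mh=\xi-\lambda z$ with $z\in\partial\|\widehat\beta^\lambda\|_1$. Also
$$R_i(\lambda)=R_i^0-2\xi^\top h+h^\top Mh,$$
where $R_i^0=\|\epsilon_i\|_2^2/n\le C$ by (E2).

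At $\lambda=ar$ with $a\ge2C_0$, Lemma D.1 applies with $\eta=1/2$. The support of the fit has size at most $C\|h\|_2^2/\lambda^2\le C's\le D$. Every omitted neighbor $j$ has $|h_j|\ge\rho/\kappa\ge\lambda$. Counting selected and omitted neighbors gives $s\lambda^2\le C\|h\|_2^2$. The remaining bounds of Lemma D.1 then give
$$(ca^2-Ca)\,sr^2\le R_i(ar)-R_i^0\le Ca^2sr^2,$$
with constants independent of $a$.

By (E2) and (E3), the leverages of this fit are at most $Csq/n=Csr^2$. Hence $\operatorname{ACV}_i(2C_0r)\le R_i^0+Csr^2$. Monotonicity of $R_i$ shows that the selected penalty is at most $a_1r$ for a large constant $a_1$.

At the selected penalty, $\|Mh\|_\infty\le Cr$ and $h$ has at most $D+d$ nonzero entries. Therefore
$$\frac{\|h\|_1^2}{D+d}\le h^\top\Sigma_{-i,-i}h\le Cr\|h\|_1+C_0r\|h\|_1^2.$$
It follows that $\|h\|_1=o(1)$ and $\|\Sigma_{-i,-i}h\|_\infty\le Cr$. The rows of
$$\Sigma_{-i,-i}^{-1}=\Theta_{-i,-i}-\Theta_{-i,i}\Theta_{i,-i}/\Theta_{ii}$$
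have $\ell_1$ norm at most $CL$. Thus $\|h\|_\infty\le CLr=o(\rho)$, and every node selects all of its neighbors. ∎

### B.2 Proof of Proposition 4.1

Take $\lambda=ar$ with $a$ large.

In case 1, $|S_{ij}|\le\lambda$ whenever $i$ and $j$ lie in different components. The block-diagonal matrix of componentwise fits therefore satisfies the optimality conditions, as in [11]. So $\widehat\Theta$ and $W$ are block diagonal, and $\|W\|\le CDr=o(1)$. This gives (S).

In case 3, put $M=(\widehat\Theta^{-1})_{-i,-i}$, $\widehat\beta=-\widehat\Theta_{-i,i}/\widehat\Theta_{ii}$ and $\beta=-\Theta_{-i,i}/\Theta_{ii}$. By (2),
$$M(\widehat\beta-\beta)=\xi-\lambda z,\qquad z\in\partial\|\widehat\beta\|_1,\qquad\xi=(S-\Sigma)_{-i,i}-W_{-i,-i}\beta.$$
Since $\|\beta\|_1\le1-\eta$, we have $\|\xi\|_\infty\le(1-\eta/2)\lambda$ for $a\ge4C_0/\eta$. Lemma D.1 shows that the fit has degree $O(d)$.

The same degree bound holds by assumption in case 2. In both cases the cap is satisfied, and Lemma B.1 and (1) give
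$$\|\Delta\|\le\max_i\|\Delta_i\|_1=O(dLr)=O(L^2r/\rho)=o(1).$$
Hence the fit is stable. ∎

### B.3 Models with many isolated nodes

The negative results also need a lower bound on the selected penalty. Write $\widetilde O$ for bounds up to powers of $\log n$, and let $\operatorname{soft}_t(x)=\operatorname{sign}(x)(|x|-t)_+$. We compare the fit with a soft-thresholded covariance matrix, a connection studied deterministically in [5].

**Lemma B.2.** *Let $[p]=A\sqcup B$, and let $X$ be Gaussian with $\Sigma=\operatorname{diag}(\Sigma_{AA},I_B)$ and eigenvalues in $[c,C]$. Suppose*
$$n^c\le p\le n^{3/5},\qquad1\le|A|=o(p/\log n),\qquad|A|p\le n^{3/4}.$$
*For fixed $a,t_0>0$ there is $c'>0$ such that, with probability tending to one:*

1. *$\|\Delta\|+\|W\|\le n^{-1/25}$ for all $0<\lambda\le ar$;*
2. *$\operatorname{ACV}(\lambda)\ge Q(\Theta)+c'p^2/n$ for all $0<\lambda\le t_0/\sqrt n$.*

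*Proof.* **An approximate fit.** Define $V_{jl}=\operatorname{soft}_\lambda(S_{jl})$ for distinct $j,l\in B$, and set the other entries of $V$ to zero.

Fix distinct $j,l\in B$ and condition on $\mathbf X_j,\mathbf X_l$. The pairs $(S_{ji},S_{li})$, for $i\in B\setminus\{j,l\}$, are then independent centered Gaussian vectors with cross-covariance $S_{jl}/n$. For jointly Gaussian $g,g'$ and 1-Lipschitz $f$, the Gaussian covariance identity gives
$$|\operatorname{Cov}(f(g),f(g'))|\le|\operatorname{Cov}(g,g')|.$$
Since soft thresholding is odd, each term of $(V^2)_{jl}$ has conditional mean at most $|S_{jl}|/n$ in absolute value. Each term also has sub-exponential norm $O(1/n)$ when $S_{jj},S_{ll}\le2$.

Bernstein's inequality now gives $|(V^2)_{jl}|=\widetilde O(\sqrt p/n)$, simultaneously for all pairs and all $\lambda$ in a grid of mesh $n^{-2}$. Lipschitz continuity extends this to all $\lambda\le ar$. The diagonal entries of $V^2$ are $O(pr^2)$. Consequently,
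$$\|V\|^2\le\|V^2\|_F=\widetilde O(p^{3/2}/n)=\widetilde O(n^{-1/10}).$$

Let $\Omega=\Theta-V$, so that $\Omega^{-1}=\Sigma+V+V^2(I-V)^{-1}$. We can choose $Z'\in\partial\|\Omega\|_1$ with $\lambda Z'_{jl}=V_{jl}-S_{jl}$ for distinct $j,l\in B$. The subgradient $\Xi=S-\Omega^{-1}+\lambda Z'$ of the penalized objective then satisfies
$$\|\Xi\|_F\le\widetilde O(p^{3/2}/n)+O\big(r\sqrt{|A|p}\big).$$
The objective is convex, and strongly convex in a fixed Frobenius neighborhood of $\Omega$. Hence $\|\Delta+V\|_F\le C\|\Xi\|_F$. This bound is both $\widetilde O(n^{-1/10})$ and $o(p/\sqrt n)$. Part 1 follows.

**The score at small penalties.** Put $t=\sqrt n\lambda\le t_0$ and $g_{jl}=\sqrt nS_{jl}$. By (E2), $\|V\|_F\le\|S-\Sigma\|_F=O(p/\sqrt n)$. Since $\|\Delta\|\to0$, we have $\mathcal D(\Delta)=(\frac12+o(1))\|\Sigma^{1/2}\Delta\Sigma^{1/2}\|_F^2$. Thus
$$nR(\lambda)=\sum_{j<l\text{ in }B}\big[\operatorname{soft}_t(g_{jl})^2-2g_{jl}\operatorname{soft}_t(g_{jl})\big]+o(p^2).$$

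Part 1 also gives $\operatorname{Tr}(M_k\widehat\Theta M_k\widehat\Theta)\ge(1-o(1))\|(M_k)_{BB}\|_F^2$. For fixed $\zeta>0$, at most $n\|\Delta+V\|_F^2/\zeta^2=o(p^2)$ pairs with $|g_{jl}|>t+\zeta$ lie outside $\widehat{\mathcal S}$. By (E3),
$$nJ(\lambda)\ge2\,\#\{j<l\text{ in }B:|g_{jl}|>t+\zeta\}-o(p^2).$$

The $g_{jl}$ are identically distributed and converge in law to $g\sim\mathcal N(0,1)$. They have bounded fourth moments and are independent for disjoint pairs. Chebyshev's inequality therefore gives a law of large numbers for both sums. It is uniform in $t\in[0,t_0]$, because the summands are monotone in $t$ and their limits are continuous. (The first summand equals $-(g_{jl}^2-t^2)_+$.)

Stein's identity gives $\mathbb E[g\operatorname{soft}_t(g)]=\Pr(|g|>t)$. By Lemma A.1,
$$\frac{n}{\binom{|B|}2}\big[\operatorname{ACV}(\lambda)-Q(\Theta)\big]\ge\mathbb E\operatorname{soft}_{t_0}(g)^2-2\zeta-o(1).$$
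Taking $\zeta$ small proves part 2. ∎

### B.4 Proof of Theorem 3.1

Let $A=\{1,2,3\}$ and $B=[p]\setminus A$. For $v\ge4$ we have $\sigma_{\min}(\Sigma)=1$ and $m=p+4$. Put $\omega=\min\{(\tau-1/2)/2,\,1/80\}$. Implied constants may depend on $v$ unless they are called absolute. All assertions hold with probability tending to one.

**Step 1: Locating the penalty.** We have $\|(S-\Sigma)_{BB}\|_\infty\le3r$. By Markov's inequality, the remaining entries of $S-\Sigma$ have squared Frobenius norm $O_P(p/n)=o_P(mr^2)$. So (4) holds with $\nu=3r$, for every fixed $v$.

Let $\lambda=ar$ with $a\ge6$ fixed. Lemma A.2 gives stability and $\|\Delta\|_F\to0$. From $W=-\Sigma\Delta\Sigma-\Sigma\Delta W$ we get $\|W_{BB}\|_F\le(1+o(1))\|\Delta\|_F$.

Every active entry in $B\times B$, including each diagonal entry, has $|W_{jl}|\ge\lambda/2$. It follows that $\|\Delta\|_F^2\ge m\lambda^2/5$ and $|\widehat{\mathcal S}|=O(p)$. Lemmas A.1 and A.2 yield
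$$\operatorname{ACV}(6r)\le Q(\Theta)+721\,mr^2,\qquad R(ar)\ge(a^2/40-360a)\,mr^2.$$

Since $S\succ0$, the ACV infimum is finite. Monotonicity of $R$ gives $\widehat\lambda\le a_1r$ for an absolute constant $a_1$. Since $mr^2=o(p^2/n)$, Lemma B.2 gives $\sqrt n\,\widehat\lambda\to\infty$ in probability.

Choose $v=\max\{4,2a_1^2/\omega\}$ and put $t=\sqrt{n/v}\,\widehat\lambda$. Then
$$t\to\infty\text{ in probability},\qquad e^{-t^2}\ge n^{-\omega}.\tag{6}$$
All fits below use the penalty $\widehat\lambda$.

**Step 2: Reduction to three-dimensional lasso problems.** For $y\in\mathbb R^3$, define
$$b_t(y)=\arg\min_b\ \tfrac12b^\top\Gamma b-y^\top b+t\|b\|_1.$$
By strong convexity, this map is Lipschitz uniformly in $t$, and $b_t(0)=0$.

Let $H=\widehat\Theta_{AB}$. The $(A,B)$ block of $\widehat\Theta^{-1}\widehat\Theta=I$ reads
$$v\Gamma H+W_{AB}=\mathcal E,\qquad\mathcal E:=-W_{AA}H-W_{AB}\Delta_{BB}.$$
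By (2), $\|W_{AB}\|_F=O(\sqrt p\,r)$. Lemma B.2 then gives $\|H\|_F=O(\sqrt p\,r)$ and $\|\mathcal E\|_F=O(n^{-1/25}\sqrt p\,r)$.

For $j\in B$, set $g_j=\sqrt{n/v}\,S_{Aj}$ and $\widehat g_j=g_j-\sqrt{n/v}\,\mathcal E_j$. Substituting (2) into the block equation gives the optimality condition for $b_t$. That is,
$$-\sqrt{nv}\,H_j=b_t(\widehat g_j).\tag{7}$$

Given $\mathbf X_A$, the $g_j$ are independent $\mathcal N(0,S_{AA}/v)$. So the vectors $y_j=\Gamma^{1/2}(S_{AA}/v)^{-1/2}g_j$ are independent $\mathcal N(0,\Gamma)$. They satisfy $\max_j\|y_j\|_2=\widetilde O(1)$ and
$$\max_j\|g_j-y_j\|_2=\widetilde O(n^{-1/2}),\qquad\frac1{|B|}\sum_j\|\widehat g_j-y_j\|_2^2=\widetilde O(n^{-2/25}).\tag{8}$$

**Step 3: Averaging over the isolated nodes.** Define
$$\psi_t(y)=\max_{i\in\{1,3\}}|y_i-\operatorname{soft}_t(y_2)|,\qquad F(y)=(y_1-y_2)(y_3-y_2),$$
where the subscripts in these two formulas denote coordinates of $y$. The optimality conditions show that $b_t(y)_1=b_t(y)_3=0$ if and only if $\psi_t(y)\le t$. For $y\sim\mathcal N(0,\Gamma)$, put
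$$\mu_1(t)=\mathbb E[b_t(y)_1b_t(y)_3],\qquad\mu_2(t)=-\mathbb E[F(y)\mathbf 1\{\psi_t(y)>t\}].$$
By Lemma D.3 and (6), both are at least $n^{-\omega}$.

Consider the functions
$$b_t(y)_1b_t(y)_3,\qquad F(y)\mathbf 1\{\psi_t(y)>t\},\qquad\mathbf 1\{|\psi_t(y)-t|\le\zeta\},$$
indexed by $t,\zeta>0$. Each is a fixed semialgebraic function of $(t,\zeta,y)$, so these are VC-subgraph classes [19]. They have the square-integrable envelope $C(1+\|y\|_2^2)$. Their empirical means are therefore within $O_P(p^{-1/2})$ of their expectations, uniformly in $t$ and $\zeta$ [16, Theorems 2.6.7 and 2.14.1]. In particular, we may substitute the data-dependent $t$.

By (7), (8) and Cauchy–Schwarz,
$$(HH^\top)_{13}=\frac{|B|}{nv}\big[\mu_1(t)+\widetilde O(n^{-1/25})\big].\tag{9}$$

Let $B'=\{j\in B:\psi_t(\widehat g_j)>t\}$. These are the nodes of $B$ joined to 1 or 3 in the screen. If $\psi_t(\widehat g_j)$ and $\psi_t(y_j)$ lie on different sides of $t$, then
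$$\|\widehat g_j-y_j\|_2>n^{-1/40}\qquad\text{or}\qquad|\psi_t(y_j)-t|\le2n^{-1/40}.$$
By (8), the first alternative holds for $O(pn^{-1/40})$ indices. So does the second, by the uniform law above and the bound $\Pr(|\psi_t(y)-t|\le\zeta)\le C\zeta$, which follows by conditioning on the second coordinate. Hence
$$\sum_{j\in B'}F(g_j)=-|B|\big[\mu_2(t)+\widetilde O(n^{-1/40})\big].\tag{10}$$

**Step 4: The false edge enters the screen.** The Schur complement formula gives
$$\widehat\Theta_{AA}=(v\Gamma+W_{AA})^{-1}+H\widehat\Theta_{BB}^{-1}H^\top.$$
Using $(\Gamma^{-1})_{13}=0$, Lemma B.2 and (9), we obtain
$$\widehat\Theta_{13}=O(r)+\frac{|B|}{nv}\big[\mu_1(t)+\widetilde O(n^{-1/25})\big]\ge cn^{-1/2+\omega}>0.$$
Both true edges are also selected, because $\|\Delta\|\to0$. So Algorithm 1 tests $(1,3)$ with $U=\{2\}\cup B'$.

**Step 5: The false edge passes the test.** For this pair, $e_i^0=X_i-X_2$ for $i=1,3$. Apply Lemma D.2 with $\zeta=C\sqrt{p/n}$. Since $qp^3/n^2\to0$, it gives $\widehat\sigma_{13}=v+o(1)$.

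The vectors $f_1,f_3$ in that lemma have coordinates $O(r)$ at node 2, and $(f_1)_j(f_3)_j=vF(g_j)/n$ for $j\in B'$. Moreover, $\|S_{UU}^{-1}-\operatorname{diag}(v^{-1},I)\|=O(\zeta)$. By (10),
$$\widehat c_{13}=O(r)+O(\zeta^3)+\frac{v|B|}n\big[\mu_2(t)+\widetilde O(n^{-1/40})\big]\ge cn^{-1/2+\omega}.$$
Thus $\widehat T_{13}\ge cn^\omega$, whereas $t_\alpha=O(\sqrt{\log n})$. ∎

### B.5 Proof of Theorem 3.2

**Construction.** Let $k=\lceil n^{1/2-\gamma}\rceil$ and $u=k^{-1/2}\mathbf 1\in\mathbb R^k$. Define
$$K_\theta=\begin{pmatrix}1&\theta&u^\top/2\\\theta&1&u^\top/2\\u/2&u/2&I+uu^\top\end{pmatrix}.$$
This matrix acts as the identity orthogonally to the span of the first two coordinate vectors and $(0,0,u)$. Applying Gershgorin's theorem on that span shows that its eigenvalues lie in $[1/4,3]$ for $0\le\theta\le1/4$.

For every integer $l\in[k/4,k\log n]$, take $\lceil\log^2n\rceil$ independent Gaussian blocks with precision matrix $K_{l/\sqrt n}$. Add isolated standard normal coordinates until $p=\lceil k^2\log^5n\rceil$. We do not rescale this model, which affects only the constants in Appendix A.

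The model has $d\asymp L^2\asymp k$ and $\rho\asymp n^{-\gamma}$. Its blocks contain $O(k^2\log^3n)$ nodes in total, and $p\le n^{1/3}$. Also $mr^2\to0$ and $mr^2=o(p^2/n)$. Proposition A.3 and Lemma B.2 therefore give, with probability tending to one,
$$4/\sqrt n\le\widehat\lambda\le a_1r,\qquad\|\widehat\Theta\|=O(1).$$

**The weak edge in each block.** The derivation of (5) applies. Since $\gamma>1/3$, it gives
$$\|\Delta+\Theta W\Theta\|_\infty=\widetilde O(k^3/n)=o(\widehat\lambda),\qquad\|\Delta\|_\infty=O(kr)=o(1/k).$$
Within a block, all entries of $Z$ thus equal one, except possibly $z=Z_{12}=Z_{21}$. Restricting $Z$ to that block and using $\theta\sqrt k\to0$, we find
$$(K_\theta ZK_\theta)_{12}=(1+\theta+\sqrt k/2)^2-(1-z)(1+\theta^2)=b+z+o(1),$$
where $b=k/4+\sqrt k$. Let $\xi=(\Theta(S-\Sigma)\Theta)_{12}$, with indices in the same block. Uniformly over blocks,
$$\widehat\Theta_{12}+\widehat\lambda z=\theta-\widehat\lambda b-\xi+o(\widehat\lambda).\tag{11}$$

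The variables $\xi$ are independent across blocks, centered, and of variance $(1+\theta^2)/n$. By Chebyshev's inequality, each satisfies $|\xi|\le2/\sqrt n$ with probability at least $1/2$. A union bound shows that, with probability tending to one, every $l$ has such a block.

The bounds on $\widehat\lambda$ allow us to choose $l$ with $|l/\sqrt n-\widehat\lambda b|\le1/\sqrt n$. In a corresponding block, the right side of (11) is at most $(3/4+o(1))\widehat\lambda$ in absolute value. If $\widehat\Theta_{12}\ne0$, the left side would exceed $\widehat\lambda$ in absolute value. So this true edge is omitted. ∎

## C False-positive control and consistency

### C.1 Proof of Theorem 5.1

By Theorem 4.2, we may assume $G\subseteq\widehat G$. Every tested pair then satisfies Lemma D.2 with $\zeta=Cn^{-1/4}$ and $|U|=O(\sqrt n)$. This follows from (E2), using $p=O(\sqrt n)$ in case (a) and $|U|\le2D$ in the other cases. Uniformly over tested pairs,
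$$\widehat T_{ij}=(1+o(1))\frac{\sqrt n\,\bar Y_{ij}}{\sigma_{ij}}+O(1).\tag{12}$$
The covariance matrix of $(e_i^0,e_j^0)$ is the inverse of $\Theta_{\{i,j\},\{i,j\}}$. Hence $\mathbb EY_{ij}=0$ on non-edges and $|\mathbb EY_{ij}|\ge\rho$ on edges.

**False edges.** Put $x^2=4\log p+\log(1/\alpha)$. Bernstein's inequality gives
$$\Pr\Big(\max_{(i,j)\notin E}\frac{\sqrt n\,|\bar Y_{ij}|}{\sigma_{ij}}>x\Big)\le p^2\exp\Big(-\frac{x^2}{2+Cx/\sqrt n}\Big)=\sqrt\alpha\,e^{o(q)}\to0.$$
The threshold satisfies $t_\alpha^2=(1+o(1))(4\log p+2\log(1/\alpha))$. Since $\log(1/\alpha)\asymp q$, we have $x\le(1-c)t_\alpha$ and $t_\alpha\to\infty$. By (12), every false edge is removed.

**True edges.** In all three cases $r=o(\rho)$. By (E1) and (12), every true edge has $|\widehat T_{ij}|\ge c\sqrt n\,\rho$. This exceeds $t_\alpha=O(\sqrt q)$. ∎

### C.2 Proof of Corollary 5.2

Lemma 1.1 gives (B1)–(B3), $d\le\min\{p,\kappa/\rho^2\}$ and $L^2=O(n^\delta)$. Also $q\asymp\log n$.

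In part 1, $L^2r(1+pr)/\rho=O(n^{\delta+\gamma-1/2}\log n)\to0$.

In part 2, $L\le1+\sqrt\kappa$, so $L^2r=o(\rho)$ and $d\le L/\rho=O(n^\gamma)=o(D)$. Proposition 4.1 gives (S).

In part 3, $Lr/\rho=\widetilde O(n^{\delta/2+\gamma-1/2})\to0$. Moreover $2\delta\le2\gamma+\delta<1$, so $d=o(D)$.

Theorem 5.1 applies in each part. The final assertion combines part 1 with Theorem 3.1. ∎

## D Technical lemmas

### D.1 A lasso bound

The following is a standard argument in the style of [2].

**Lemma D.1.** *Let $M\succeq0$, $I\preceq\Sigma'\preceq\kappa I$ and $\|M-\Sigma'\|_\infty\le w$. Let $\beta$ have $s$ nonzero entries. Suppose $h=\widehat\beta-\beta$ satisfies $Mh=\xi-\lambda z$, where $z\in\partial\|\widehat\beta\|_1$ and $\|\xi\|_\infty\le(1-\eta)\lambda$. If $sw\le\eta^2/16$, then*
$$h^\top Mh\ge\tfrac12\|h\|_2^2,\qquad\|h\|_2\le4\sqrt s\,\lambda,\qquad\|h\|_1\le\frac{8s\lambda}\eta,\qquad|\operatorname{supp}\widehat\beta|\le\frac{4\kappa^2\|h\|_2^2}{\eta^2\lambda^2}.$$

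*Proof.* We have $z^\top h\ge\|\widehat\beta\|_1-\|\beta\|_1\ge\|h\|_1-2\sqrt s\|h\|_2$. Hence
$$0\le h^\top Mh\le2\lambda\sqrt s\,\|h\|_2-\eta\lambda\|h\|_1.$$
This gives $\|h\|_1\le2\sqrt s\|h\|_2/\eta$, and therefore $h^\top Mh\ge\|h\|_2^2-w\|h\|_1^2\ge\|h\|_2^2/2$. The two norm bounds follow.

On the support of $\widehat\beta$, we have $|(\Sigma'h)_j|\ge\eta\lambda-w\|h\|_1\ge\eta\lambda/2$. Summing squares gives the last bound. ∎

### D.2 The test statistic

**Lemma D.2.** *Let $U\subseteq[p]\setminus\{i,j\}$ contain all other neighbors of $i$ and $j$ in $G$. Suppose $S-\Sigma$, restricted to $U\cup\{i,j\}$, has operator norm at most $\zeta\le1/2$. Put $f_i=\mathbf X_U^\top e_i^0/n$, and define $f_j$ likewise. On (E3),*
$$\|f_i\|_2\le C\zeta,\qquad\widehat c_{ij}=\bar Y_{ij}-f_i^\top S_{UU}^{-1}f_j,\qquad|\widehat\sigma_{ij}-\bar\sigma_{ij}|^2\le Cq\zeta^2(1+|U|\zeta^2).$$

*Proof.* We have $(e_i^0,e_j^0)^\top=(\Theta_{\{i,j\},\{i,j\}})^{-1}(\Theta X)_{\{i,j\}}$. Thus $e_i^0=u^\top X$, where $u$ is supported on $U\cup\{i\}$, $\|u\|_2^2\le\kappa$ and $(\Sigma u)_U=0$. So $f_i=((S-\Sigma)u)_U$, which gives the first bound.

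The fitted residual is $e_i=e_i^0-h_i$, where $h_i=\mathbf X_US_{UU}^{-1}f_i$. Orthogonality gives the identity for $\widehat c_{ij}$.

Finally, $\|h_i\|_2^2/n\le C\zeta^2$ and $\|h_i\|_\infty^2\le Cq|U|\zeta^2$. The coordinatewise difference
$$e_ie_j-e_i^0e_j^0=-h_ie_j^0-h_je_i^0+h_ih_j$$
therefore has mean square at most $Cq\zeta^2(1+|U|\zeta^2)$. Centering is a contraction, so this also bounds the squared difference of the standard deviations. ∎

### D.3 The two selection biases

**Lemma D.3.** *For all sufficiently large $t$, the functions in Appendix B.4 satisfy $\mu_1(t)\ge e^{-t^2}$ and $\mu_2(t)\ge e^{-t^2}$.*

*Proof.* For $y\sim\mathcal N(0,\Gamma)$, the variables $y_1-y_2$, $y_2$ and $y_3-y_2$ are independent standard normals. In particular $\mathbb EF(y)=0$. Put $w=y_2-\operatorname{soft}_t(y_2)$, and let $\phi$ be the standard normal density. Conditioning on $y_2$ gives
$$\mu_2(t)=\mathbb E[F(y)\mathbf 1\{\psi_t(y)\le t\}]=\mathbb E\big[(\phi(t+w)-\phi(t-w))^2\big].$$
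This is at least $(1-\Phi(t))(\phi(0)-\phi(2t))^2$, which exceeds $e^{-t^2}$ for large $t$.

For $\mu_1$, consider the points $y=\Gamma b+t\mathbf 1$ with $b\in[1,2]^3$. At these points $b_t(y)=b$. They form a set of fixed volume, and $\mathbf 1^\top\Gamma^{-1}\mathbf 1=1$. So the positive part of $b_t(y)_1b_t(y)_3$ has expectation at least $e^{-t^2/2-Ct}$ for $t\ge1$.

If $b=b_t(y)$ has $b_1b_3<0$, subtracting the first and third optimality conditions gives $|y_1-y_3|=|b_1|+|b_3|+2t$. The negative part thus has expectation at most
$$\mathbb E\big[(y_1-y_3)^2\mathbf 1\{|y_1-y_3|>2t\}\big]=O(te^{-t^2}).$$
The difference exceeds $e^{-t^2}$ for large $t$. ∎

### D.4 Proof of Lemma 1.1

We have
$$\sum_j\rho_{ij}^2\le\frac{(\Theta^2)_{ii}}{\Theta_{ii}\,\sigma_{\min}(\Theta)}\le\kappa.$$
Cauchy–Schwarz gives $L^2\le\kappa d$. Every nonzero $|\rho_{ij}|$ is at least $\rho$, which gives the other two inequalities in (1).

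Now assume (A1)–(A4). By the local Markov property, the error in (A4) is independent of $X_{-i}$. It therefore equals $\epsilon_i=(\Theta X)_i/\Theta_{ii}$. Together with (A3), this shows that the graph is the off-diagonal support of $\Theta$.

Fix an edge $(i,j)$. Put $a=-\Theta_{ij}/\Theta_{ii}$ and $b=-\Theta_{ij}/\Theta_{jj}$, so that $0<ab<1$. The variable $Y=\epsilon_j+b\epsilon_i$ does not involve $X_i$, so it is independent of $\epsilon_i$. Likewise,
$$\epsilon_j=Y-b\epsilon_i\qquad\text{and}\qquad\epsilon_i+a\epsilon_j=aY+(1-ab)\epsilon_i$$
are independent. The Darmois–Skitovich theorem [6] states that if two linear forms in independent variables are independent, then each variable with a nonzero coefficient in both is Gaussian. Hence $\epsilon_i\sim\mathcal N(0,1/\Theta_{ii})$.

Let $A$ be the set of non-isolated nodes, and let $\varphi$ be the characteristic function of $X_A$. Gaussian integration by parts in each $\epsilon_i$, $i\in A$, gives $\Theta_{AA}\nabla\varphi(u)=-u\,\varphi(u)$. Therefore $X_A$ is Gaussian.

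Each isolated coordinate is independent of all other coordinates. Every linear form in $X$ is thus a sum of independent, uniformly sub-Gaussian terms, which proves (B1). Each pair $(e_i^0,e_j^0)$ is either jointly Gaussian or independent, which proves (B2) with $c_0=1$. Finally, (A1) implies (B3). ∎
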